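# Simultaneous Placement and Scheduling of Sensors with Fading Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A battery-powered sensor sleeps most of the time, but its last measurement stays useful for a while. We study how to choose $m$ sensor locations, and one wake-up slot for each in a period of $k$ slots, so that the sensing quality is high at *every* time. The quality may be any time-invariant, monotonic submodular function of the measurements and their ages, provided that a sensor's fresher measurement supersedes its older one. Krause, Rajagopal, Gupta and Guestrin gave a constant-factor approximation for the case in which a measurement is forgotten after one slot.

We prove that a constant factor is achievable for all such functions. Our algorithm, fSPASS, is randomized, runs in time polynomial in $k$ and the number of locations, and meets the budget and the period exactly. Sensors may be arbitrarily strong, and each may fade in its own way. The constant is absolute but very small. When each sensor alone is worth only a sufficiently small fraction of the optimum, a second algorithm achieves $1-1/e-\varepsilon$, which is optimal. We also show that beating $1/2$ is NP-hard even when sensors contribute additively, and that every positive ratio is NP-hard if older measurements may be better than fresher ones.

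## 1 Introduction

Suppose that a highway is monitored by wireless sensors whose batteries allow one measurement every $k$ time steps. A speed measured a minute ago still says a good deal about the road, and one measured an hour ago says little. How quickly the information fades depends on the location. A good deployment should therefore decide where to put its sensors, and also how to stagger them, so that new measurements arrive as older ones lose their value.

Krause et al. (2008a) introduced the joint optimization of placement and schedule, which they call the SPASS problem. They argued for the *balanced* objective, the sensing quality in the worst time slot, and gave a $1/6$-approximation, eSPASS, for submodular sensing quality. In their model a slot is served only by the sensors that are awake in it. The slots are then interchangeable buckets, and eSPASS works by moving sensors from full buckets to empty ones.

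Once measurements persist, there are no buckets. Moving a sensor changes the quality in many slots, and the order of the wake-ups matters. We must maximize the minimum of $k$ overlapping submodular functions, a problem that in general admits no approximation (Krause et al., 2008b). This paper shows that, for time-invariant sensing quality, one natural property restores a constant factor: a fresher measurement is at least as good as an older one from the same sensor.

Our main contributions are:

- We formulate balanced placement and scheduling for *fading* submodular functions. These include the model of Krause et al. (2008a), their power-accuracy objective, sensors with different battery durations, and coverage that decays with age.
- We develop fSPASS, a randomized constant-factor approximation for every fading function, with running time polynomial in $k$ and the number of locations (Theorem 4.1). The constant is very small, and we do not optimize it.
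- We obtain the optimal factor $1-1/e-\varepsilon$ when individual sensors are weak compared with the optimum (Theorem 3.2).
- We show that memory makes the problem harder, and that the fading assumption cannot be dropped (Theorem 4.8).

All proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Sensing quality with memory

Let $V$ be a set of $n$ locations. A *measurement* is a pair $(s,a)$ of a location and an age $a\in\{0,\dots,k-1\}$. The sensing quality $F$ is a function on sets of measurements, given by a value oracle. We write $F(T\mid S)=F(S\cup T)-F(S)$.

We call $F$ **fading** if $F(\emptyset)=0$, $F$ is monotonic and submodular, and
$$F(S\cup\{(s,a),(s,a')\})=F(S\cup\{(s,a)\})\qquad\text{whenever } a\le a'. \tag{1}$$
Consequently, making a measurement fresher never decreases $F$, and never increases the marginal value of other measurements. We use the same definition for real-valued ages. Examples include the following, where $G$ is any normalized monotonic submodular function on $V$.

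- *No memory:* $F(S)=G(\{s:(s,0)\in S\})$. This is the model of Krause et al. (2008a).
- *Different durations:* $G$ is applied to the sensors $s$ whose age is less than a given $\tau_s$.
- *Decaying coverage:* $F=\sum_x \big(1-\prod_s(1-p_{s,x}(a_s))\big)$. Here $a_s$ is the age of the freshest measurement of $s$, and the detection probabilities $p_{s,x}$ are arbitrary nonincreasing functions.

### 2.2 Simultaneous placement and scheduling

A *schedule* consists of a set $A\subseteq V$ with $|A|\le m$ and a phase $\phi_s\in\mathbb Z_k$ for each $s\in A$. We assume $1\le m\le n$. The available measurements in slot $t$ are
$$S_t=\{(s,(t-\phi_s)\bmod k): s\in A\}.$$
The *quality* of the schedule is $\min_t F(S_t)$. We write
$$\mathrm{OPT}=\max\ \min_t F(S_t),\qquad \mathrm{AVG}=\max\ \frac1k\sum_t F(S_t),$$
where both maxima are over schedules. Clearly $\mathrm{AVG}\ge\mathrm{OPT}$. "Polynomial time" means polynomial in $n$, $k$ and the bit length of the values of $F$.

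## 3 A simple randomized algorithm

Random phases work well in most slots, but some slots will be unlucky. With a fading function, those slots can be cut out of the schedule.

**Lemma 3.1.** *Consider a schedule with period $k'\ge k$, in which measurements of age $k$ or more are ignored. If $k$ of its slots have value at least $Q$, then it can be converted into a schedule with period $k$, the same sensors, and quality at least $Q$.*

This suggests choosing the placement for the average objective, drawing random phases in a slightly longer period, and deleting the worst slots.

### 3.1 Theoretical guarantee

Let $\Delta=\max_s F(\{(s,0)\})$ be the value of the strongest sensor.

**Theorem 3.2.** *For every fading $F$ and $\varepsilon\in(0,1/2)$, a randomized algorithm finds, with high probability and in time polynomial also in $1/\varepsilon$, a schedule with*
$$\min_t F(S_t)\ \ge\ \Big(1-\frac1e-\varepsilon\Big)\mathrm{AVG}-O\Big(\frac{\log(1/\varepsilon)}{\varepsilon}\Big)\Delta .$$

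The error term does not depend on $k$. Improving on $1-1/e$ is NP-hard already for $k=1$ and arbitrarily small $\Delta/\mathrm{OPT}$ (Feige, 1998).

### 3.2 Strong sensors cannot be set aside

Theorem 3.2 says nothing when $\Delta$ is comparable to the optimum. In that case eSPASS gives each strong sensor its own slot and removes both from the instance. With memory, this reduction fails. Take $k-1$ sensors that contribute additively, each worth $1$ at age zero and $1/(k-1)$ afterwards. Distinct phases give quality $1$, yet the reduction leaves one slot and no sensors.

The slots that depend on such leftovers can have an intricate structure. Let $w_0$ be one empty slot. Let $w_j$ consist of a sensor that is worth $1$ for $3^{j-1}$ slots, followed by two copies of $w_{j-1}$ on new sensors, during which the first sensor is worth $1/J$. Then $w_J$ has quality $1$ and period $3^J$. In $2^J$ of its slots, which form a Cantor set, the value is assembled from $J$ different time scales. An algorithm has to find such patterns without being told where they lie.

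## 4 The fSPASS algorithm

### 4.1 Algorithm overview

Call the slots in which a sensor alone is worth a fixed fraction of the optimum its *head*, and the later slots its *tail*. We place heads one after another, and must fill the rest of the period with *gaps*, which are slots served by tails alone. The algorithm has five steps.

1. Guess the optimal value and compute the heads. If the $m$ longest heads fill the period, stop.
2. Guess the number of gaps, and replace the budget $m$ by a single cost constraint.
3. Solve a linear program whose variables describe what one gap can see of the past. Very old measurements are handled separately, by enumeration.
4. Round the solution with a branching process. This produces a constant fraction of the required gaps.
5. Split the chosen sensors into constantly many groups and run the groups consecutively. This multiplies the number of gaps.

**Theorem 4.1.** *There is an absolute constant $\beta>0$ such that, for every fading $F$ and all $m$ and $k$, fSPASS runs in polynomial time and with high probability returns a schedule with at most $m$ sensors, period $k$, and*
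$$\min_t F(S_t)\ \ge\ \beta\cdot\mathrm{OPT}.$$

### 4.2 Algorithm details

**Heads, gaps and words.** After guessing OPT within a factor of two, we rescale so that $\mathrm{OPT}\ge1$ and replace $F$ by $\min\{F,1\}$, which is still fading. Let $\theta$ be a small absolute constant, fixed in the proof of Theorem 4.1. The head length of $s$ is
$$d_s=|\{a: F(\{(s,a)\})\ge\theta\}|,$$
and $d(A)=\sum_{s\in A}d_s$.

The *tail function* $f$ is defined on sets of pairs $(s,x)$ with real $x>0$. It replaces each pair by the measurement $(s,\,d_s+\lceil x\rceil-1)$, omits ages of $k$ or more, and applies $F$. It is fading, and each single pair is worth less than $\theta$.

A *word* is a sequence of distinct sensors and of gaps. We lay it out on the line, giving sensor $s$ length $d_s$ and each gap length $1$. If $s$ precedes a gap, its *lag* $x$ at that gap is the distance from the end of $s$ to the end of the gap. The *value of the gap* is $f$ applied to all these pairs $(s,x)$. The *value of the word* is the sum of the values of its gaps. Deleting letters never increases the remaining lags.

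**Lemma 4.2.**
*(a) A word with at most $m$ sensors, length at least $k$, and value at least $\theta$ in every gap yields a schedule of quality at least $\theta$.*

*(b) Suppose a schedule on the set $O$ has quality $1$, and $g=k-d(O)>0$. Then some word on sensors of $O$ has $g$ gaps and value at least $g/2$.*

The main work is to find a valuable word. Given costs $\kappa_s\ge0$, the *cost* of a word is the total cost of its sensors.

**Proposition 4.3.** *There are absolute constants $\alpha_0>0$ and $C\in\mathbb N$, independent of $\theta$, with the following property. Suppose we are given $V'\subseteq V$, costs, and an integer $g\ge1$. Suppose some word over $V'$ of length at most $k$ has $g$ gaps, cost at most $2$ and value at least $g/4$. Then a polynomial-time algorithm finds, with probability at least $\alpha_0$, a word over $V'$ with at most $2g$ gaps, cost at most $C$ and value at least $\alpha_0g$.*

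**Reducing to short lags.** For $K\ge1$, let $f^K$ be the function that divides all lags by $K$ and then applies $f$. Although $f$ may drop abruptly, we can afford to misjudge lags by a constant factor.

**Lemma 4.4.** *Suppose a word has value $w$ under $f^K$. Keep each letter independently with probability $1/(2K)$. The resulting word has expected value at least $w/(8K^2)$ under $f$.*

Lags of at least about $g/\log\log g$ will be handled by enumeration. The other lags reduce to instances of the following kind. A *short-lag instance* has real head lengths, costs, an arbitrary fading function $f\le1$, and numbers $g,\Lambda\ge1$ with
$$\Lambda\log_2(2\Lambda)\le g/C_0, \tag{2}$$
where $C_0$ is a large absolute constant. It comes with a promise: some word with at most $g$ gaps and cost at most $2$ has value at least $g/24$, even when lags above $\Lambda$ are ignored.

**Configurations.** Fix a short-lag instance. Let $B=16$, let $H$ be the least integer with $B^H\ge2\Lambda$, and put $R=H+2$ and $\hat f=f^{32}$.

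A *layer* is a triple of integers $(a,b,c)$ with $0\le a<b\le c\le R$. It describes a block made of $B^{b-a}$ sub-blocks, each of length at most $B^a$, with a set $X$ of sensors inserted among them. Its *width* $c-b$ reserves room for the heads of these sensors. There are three kinds of layer.

| Kind | Width | Admissible sets $X$ |
|---|---|---|
| plain | $0$ | $X=\emptyset$ |
| light | $1$ | $d(X)\le 2B^b$ |
| heavy | at least $2$ | at most one sensor $s$, with $d_s\le B^{c-1}$ unless $c=R$ |

A *shape* is a sequence of layers whose intervals $(a,c]$ partition $(0,R]$, listed from the top down. The sub-blocks of a layer are blocks of the next layer, and those of the last layer are single gaps. Let $N_\ell$ be the number of gaps in a block of layer $\ell=(a,b,c)$. Then
$$N_\ell=B^{\,b-(\text{total width of the layers below }\ell)}. \tag{3}$$
A shape is determined by two bits per level: whether the level is the top of a layer, and whether it lies in that layer's range $(a,b]$. So there are at most $4^R$ shapes, which is polynomial in $\Lambda$.

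A *configuration* $\mathcal C$ is a shape with an admissible set $X_\ell$ for each layer. For every layer $\ell=(a,b,c)$ and every $s\in X_\ell$, draw an independent *level* $j\in\{a,\dots,b\}$ with
$$\Pr[j\le i]=B^{i-b}\qquad(a\le i\le b). \tag{4}$$
The value $\varphi(\mathcal C)$ is the expectation of $\hat f$ on the resulting pairs $(s,B^j)$. A sensor in layer $\ell$ is shared by $N_\ell$ gaps, so we set
$$\mathrm{load}_{\mathcal C}(s)=\sum_{\ell:\,s\in X_\ell}1/N_\ell .$$

**The linear program.** The variable $x_{\mathcal C}\ge0$ stands for the number of gaps that see configuration $\mathcal C$. We maximize $\sum_{\mathcal C}x_{\mathcal C}$ subject to
$$\sum_{\mathcal C}x_{\mathcal C}\,\mathrm{load}_{\mathcal C}(s)\le L\quad\text{for all }s,\qquad \sum_s\kappa_s\sum_{\mathcal C}x_{\mathcal C}\,\mathrm{load}_{\mathcal C}(s)\le2L. \tag{5}$$

**Lemma 4.5.** *There are absolute constants $\alpha\in(0,1)$ and $L\ge1$ such that (5) has a solution of total weight $\alpha g$ on configurations with $\varphi\ge\alpha$.*

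This is the central lemma. A sensor can be useful on many time scales, and charging it once per scale would overload it. The proof starts a new layer only when the density of gaps has changed for many gaps, and then keeps a small random fraction of the layers. The room saved makes the loads on different scales summable.

**Lemma 4.6.** *There is an absolute constant $\alpha'>0$ such that, in polynomial time and with high probability, we can find a solution of (5) of total weight $\alpha g/4$ on configurations with $\varphi\ge\alpha'$.*

**Rounding.** A *type* $u$ consists of an initial segment $\ell_1,\dots,\ell_p$ of a shape together with the number $N_u=N_{\ell_p}$. Its *depth* is $h(u)=R-c$, where $\ell_p=(a,b,c)$. Let $x(u)$ be the total weight of the configurations that extend $u$, and let $\nu_u=x(u)/N_u$. We proceed as follows.

1. While some type has $0<\nu_u<2^{h(u)}$, delete all configurations that extend it.
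2. For each type $u$ with $p=1$, create $\lfloor\nu_u\rfloor$ *root* blocks. Concatenate all root blocks.
3. A block of type $u$ draws a configuration extending $u$, with probability proportional to $x$, and takes only its set $X_{\ell_p}$. It puts each of these sensors directly in front of an independent, uniformly random sub-block.
4. Unless the sub-blocks are gaps, each independently takes a child type $v$ of $u$ with probability $x(v)/x(u)$, and is filled recursively.
5. Make each copy of a sensor *active* independently with probability $1/(6L)$. For each sensor, keep one active copy from a block of greatest depth, and delete all its other copies.

**Lemma 4.7.** *If $C_0$ is large enough, this rounding turns the solution of Lemma 4.6 into a word with at most $g$ gaps, expected cost at most $2L$, and expected value $\Omega(g)$ under $f^{160}$.*

### 4.3 Limits on improving the bound

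Without memory, additive sensing quality admits an approximation scheme: take the $m$ most valuable sensors and apply the algorithm of Woeginger (1997). With memory it does not.

**Theorem 4.8.** *The following hold even when $k$ is given in unary and $m=n$.*

*(a) For fading functions that are additive over sensors, every ratio above $1/2$ is NP-hard.*

*(b) For monotonic submodular functions that need not satisfy (1), it is NP-hard to decide whether $\mathrm{OPT}>0$.*

## 5 Trading off Power and Accuracy

Krause et al. (2008a) also consider networks that can switch all their sensors on at once. With $A_t$ the set of sensors of phase $t$, they give a $1/8$-approximation for $\lambda\min_tG(A_t)+(1-\lambda)G(\bigcup_t A_t)$.

A network might offer every intermediate power level as well, by activating $w$ consecutive groups together. For normalized monotonic submodular functions $G_1,\dots,G_k$, the corresponding objective is
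$$\min_t\ \sum_{w=1}^k G_w(A_{t-w+1}\cup\dots\cup A_t).$$
The $w$-th term applies $G_w$ to the sensors of age less than $w$, so the sum is fading. Theorem 4.1 therefore gives a constant factor that does not depend on the number of power levels, and Theorem 3.2 gives $1-1/e-\varepsilon$ for sufficiently weak sensors.

## 6 Related Work

**Sensor scheduling.** Abrams et al. (2004) studied partitioning sensors into groups for average coverage, and Krause et al. (2008a) treated the balanced objective together with placement. Buchsbaum et al. (2007) allow different battery durations, and maximize the time for which a region is completely covered. Temporal correlation is central to scheduling for state estimation, where convex relaxations (Liu et al., 2014) and greedy algorithms (Tzoumas et al., 2016) are used for objectives aggregated over time. We know of no earlier constant-factor guarantee for the worst slot under general age-dependent submodular quality. Kalman filtering error is not fading in general, and our results do not cover it.

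**Max-min allocation.** Without memory or a budget, our problem is max-min allocation with identical submodular valuations. Uziahu and Feige (2023) obtain $10/27$ and Boehmer (2026) obtains $0.4$. Chekuri et al. (2025) obtain $1-1/e-\varepsilon$ up to the loss of one item, even for different valuations. In all these works an item benefits only the bundle that contains it. Our general constant does not improve theirs in that special case.

**Submodular optimization.** Truncation and the distinction between strong and weak sensors come from eSPASS. Configuration programs were applied to max-min allocation by Bansal and Sviridenko (2006), and we solve ours by approximate separation as in Carr and Vempala (2002). Top-down rounding on a tree follows Garg et al. (2000). Our comparisons with independently resampled sets adapt the adaptivity-gap arguments of Gupta et al. (2017) and Bradač et al. (2019). The use of correlation inequalities follows Bansal et al. (2012) and Chekuri et al. (2014). Lemma 4.5 uses a stopping-time decomposition of Calderón–Zygmund type and a moment bound in the style of John and Nirenberg (1961).

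## 7 Conclusions

Balanced placement and scheduling does not require measurements to be forgotten after one slot. For every fading submodular sensing quality, a constant fraction of the optimal worst-slot quality can be obtained in polynomial time, with no extra sensors and no loss of lifetime. For weak sensors the optimal factor is $1-1/e$. For arbitrary sensors the best factor lies between our small constant and $1/2$. Determining it, and finding a practical algorithm for that case, remain open.

## A Proofs

Let $h$ be normalized, monotonic and submodular. Order a set $S$, and let $w_e$ be the marginal value of $e$ with respect to its predecessors. Then $\sum_{e\in S}w_e=h(S)$, and
$$h(S')\ge\sum_{e\in S'}w_e\qquad\text{for all }S'\subseteq S. \tag{6}$$
Hence a random subset that contains each element with probability at least $p$ has expected value at least $p\,h(S)$, whatever the correlations. We call this the *retention bound*. For a fading function, an element also counts as retained if it is replaced by a fresher one.

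We use four published results.

- **(R1)** (Calinescu et al., 2011.) Let $P\subseteq[0,1]^N$ be a polytope over which linear functions can be optimized. Continuous greedy finds a point of $P$ whose multilinear value is at least $(1-1/e-\varepsilon)\mathbb E h(S)$, for any random set $S$ whose marginals lie in $P$. Its analysis uses the comparison solution only through these marginals. Pipage rounding turns a point with coordinate sum at most $m$ into a set of size at most $m$, without loss in expectation.
- **(R2)** (Boucheron et al., 2000.) Let $Z$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th of them. If $0\le Z-Z_i\le\Delta$ and $\sum_i(Z-Z_i)\le Z$, then $\Pr[Z\le\mathbb EZ-y]\le\exp(-y^2/(2\Delta\,\mathbb EZ))$.
- **(R3)** (Bansal et al., 2012.) Monotonic submodular maximization under linear packing constraints has a randomized constant-factor approximation if each element occurs in at most two constraints.
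- **(R4)** (Chekuri et al., 2014.) It also has one under the intersection of a partition matroid, a knapsack constraint, and disjointness of intervals on a line. The last constraint is unit-demand flow on a path.

### Proof of Lemma 3.1

Keep the $k$ good slots, and move every wake-up forward, cyclically, to the first kept slot at or after it. At a kept slot $t$, the new age of a sensor is the number of kept slots in the cyclic interval $[\phi_s,t)$. This is at most its old age and at most $k-1$. So no kept slot loses value. ∎

### Proof of Theorem 3.2

Let $G(A)$ be the expectation of $F$ when the sensors of $A$ have independent uniform ages in $\{0,\dots,k-1\}$. This function is monotonic and submodular, and $G(A)\le\mathrm{AVG}$ when $|A|\le m$.

Consider the polytope of vectors $z_{s,a}=x_s/k$ with $x\in[0,1]^V$ and $\sum_sx_s\le m$. It contains the marginals of $S_t$ for any schedule and a uniformly random $t$. By (R1), we find such a vector with multilinear value at least $(1-1/e-\varepsilon)\mathrm{AVG}$.

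When pairs are sampled independently according to $z$, the freshest age of $s$ is at most $a$ with probability at most $(a+1)x_s/k$. Selecting $s$ with probability $x_s$ and giving it one uniform age attains this bound. So the multilinear value of $G$ at $x$ is at least that of $F$ at $z$. By repeating pipage rounding and estimating $G$ by sampling, we obtain $A$ with $G(A)\ge(1-1/e-2\varepsilon)\mathrm{AVG}$.

Give these sensors independent uniform phases modulo $k'=k+\lfloor\varepsilon k\rfloor$. By the retention bound, the value $Z$ of a slot has mean $\mu\ge G(A)/(1+\varepsilon)$. Submodularity lets us apply (R2), with $Z_i$ the value without sensor $i$. Thus, with probability at least $1-\varepsilon/4$,
$$Z\ge\mu-\sqrt{2\Delta\mu\ln(4/\varepsilon)}\ge(1-\varepsilon)\mu-\frac{\Delta\ln(4/\varepsilon)}{2\varepsilon}.$$
The expected number of slots that violate this bound is at most $\varepsilon k/2$. With probability at least $1/2$ there are at most $\lfloor\varepsilon k\rfloor$ of them, and Lemma 3.1 applies. Repeat the experiment and rescale $\varepsilon$. ∎

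### Proof of Lemma 4.2

(a) Wake each sensor in the slot where it starts, and omit those that start at time $k$ or later. Each slot in $[0,k)$ lies in a head or is a gap. In a gap, a preceding sensor with lag $x$ has age $d_s+x-1$. In both cases the slot has value at least $\theta$.

(b) Regard each wake-up of $s$ during $[0,2k)$ as the release of a job of length $d_s$. Process the jobs in order of release on one machine, which is initially empty.

The same jobs arrive in both periods, and the second period starts with at least as much backlog as the first. It therefore ends with at least as much backlog. So at most $d(O)$ work is done in $[k,2k)$, and at least $g$ of these slots are idle. Choose $g$ of them as gaps.

In such a slot $t$, the latest job of each sensor has finished, and it started no earlier than its release. If its lag is $x$, then $d_s+x-1$ is at most the sensor's age in the schedule. So each gap has value $1$.

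The sequence of jobs and chosen gaps contains each sensor twice. Keep one of its two copies at random. By the retention bound, the resulting word has expected value at least $g/2$. ∎

### Proof of Lemma 4.4

Condition on a gap being kept, and consider a sensor with lag $x$ at that gap. The sensor is kept with probability $1/(2K)$. Independently, the kept letters between it and the gap have expected length $(x-1)/(2K)$. With probability at least $1/2$ this length is below $x/K$, and then the new lag, an integer, is at most $\lceil x/K\rceil$.

Since $f$ rounds lags up, the pair $(s,x/K)$ is retained with probability at least $1/(4K)$. The gap itself is kept with probability $1/(2K)$. ∎

### Proof of Lemma 4.5

**Step 1: cells.** Lay out the promised word, and locate each letter at its right endpoint. A *cell of level $j$* is an interval $[iB^j,(i+1)B^j)$, for $0\le j\le H$. A unit cell contains at most one gap.

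Among the sensors located in a cell $U$, all but at most one have their heads inside $U$. Hence:

> (∗) At most one sensor in $U$ has $d_s>|U|$, and $\sum_{s\in U}\min\{d_s,|U|\}\le2|U|$.

Let $j(s,t)$ be the lowest level at which sensor $s$ and gap $t$ share a cell, and put
$$Y(t)=\{(s,B^{j(s,t)}):1\le j(s,t)\le H\}.$$
Shift the word uniformly at random in $[0,B^H)$. Suppose $s$ has lag $x\le\Lambda$ at $t$, and let $j$ be least with $B^j\ge2x$. Then $j\le H$ and $B^j\le32x$, and the two letters share a level-$j$ cell with probability at least $1/2$. They never share a unit cell, since $x\ge1$. By the retention bound, we can fix a shift with
$$\sum_t\hat f(Y(t))\ge g/48.$$

**Step 2: anchors.** Let $\rho(U)\le1$ be the number of gaps in $U$ divided by $|U|$. We define a forest of cells called *anchors*. Its roots are the level-$H$ cells that contain gaps.

Let $U$ be an anchor of level $b\ge1$. Call a subcell *dense* if its density is at least $2\rho(U)$. Let $i(U)<b$ be the largest level $i$ such that at least half the gaps of $U$ lie in a dense subcell of level at least $i$. Such a level exists when $\rho(U)\le1/2$, because every unit cell with a gap is then dense. When $\rho(U)>1/2$ no subcell is dense, and we set $i(U)=0$.

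For a gap $t\in U$, the next anchor $U'(t)$ is the highest dense subcell containing $t$, if there is one of level at least $i(U)$. Otherwise it is the level-$i(U)$ cell of $t$. The distinct cells $U'(t)$ are disjoint, and they are the children of $U$.

Each gap thus has a chain of anchors ending in its unit cell. We call the anchors of positive level in this chain its *epochs*. Let $t$ be a uniformly random gap of $U$, and write $U'=U'(t)$. Maximality of $i(U)$ gives
$$\Pr[U'\text{ has level }i(U)]\ge1/2. \tag{7}$$

Suppose $\rho(U)\le1/2$, and let $\xi=\rho(U)/\rho(U')$. Then $\mathbb E\xi=\sum_{U'}|U'|/|U|\le1$ and $\Pr[\xi\le1/2]\ge1/2$. Since $\sqrt\xi=\frac12(1+\xi)-\frac12(1-\sqrt\xi)^2$, we obtain
$$\mathbb E\sqrt{\rho(U)/\rho(U')}\le\gamma:=0.98. \tag{8}$$

**Step 3: independent levels.** Consider an epoch $U$ of $t$, of level $b$, and let $a$ be the level of $U'(t)$. Let $Z_U(t)$ contain a pair $(s,B^j)$ for every sensor $s\in U$, with $j$ drawn independently according to (4). Let $Z(t)$ be the union of these sets over the epochs of $t$. We claim that
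$$\sum_t\mathbb E\hat f(Z(t))\ge g/336. \tag{9}$$

Choose $t$ uniformly among all gaps. Let $Y_U$ be the part of $Y(t)$ that comes from sensors in $U\setminus U'(t)$. Let $P_U$ be the union of the $Z$-sets of the epochs above $U$. Summing over the epochs of $t$, submodularity gives
$$\hat f(Y)\le\hat f(Z)+\sum_U\hat f(Y_U\mid P_U),\qquad \hat f(Z)=\sum_U\hat f(Z_U\mid P_U). \tag{10}$$

Condition on $U$ being an epoch of $t$, and on $P_U$. Then $t$ is uniform among the gaps of $U$. Put $h=\hat f(\cdot\mid P_U)$. Let $Z^\circ$ be an independent set drawn like $Z_U$, but with $a=i(U)$. By (7), $\mathbb Eh(Z_U)\ge\frac12\mathbb Eh(Z^\circ)$.

Suppose $s$ appears in $Y_U$ with level at most $j$, where $j\le b$. The level-$j$ cell of $s$ then contains $t$ and strictly contains $U'(t)$. So $j>i(U)$, and this cell is not dense. The event therefore has probability at most $2B^{j-b}$, which is twice the corresponding probability for $Z^\circ$.

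Order the sensors. Let $y_s$ and $z_s$ be the pairs of $s$ in $Y_U$ and $Z^\circ$, where an absent $y_s$ contributes zero. The marginal value of a pair is nonnegative and nonincreasing in its level. Therefore
$$\mathbb Eh(Y_U)\le\mathbb Eh(Z^\circ)+\sum_s\mathbb Eh(y_s\mid Z^\circ_{<s})\le\mathbb Eh(Z^\circ)+2\sum_s\mathbb Eh(z_s\mid Z^\circ_{<s})=3\,\mathbb Eh(Z^\circ).$$
This is at most $6\,\mathbb Eh(Z_U)$. By (10), $\mathbb E\hat f(Y)\le7\,\mathbb E\hat f(Z)$, which proves (9).

**Step 4: discarding atypical gaps.** When $\rho(U)\le1/2$, (8) and Jensen's inequality give
$$\mathbb E\sqrt{\rho(U')}-\sqrt{\rho(U)}\ge0.02\sqrt{\rho(U)}.$$
These increments telescope along a chain, to a total of at most $1$. An epoch of density above $1/2$ is the last one. So $\sum_U\sqrt{\rho(U)}$, taken over the epochs of a random gap, has expectation at most $51$.

Discard the gaps for which this sum exceeds $C_1=51\cdot672$. At most $g/672$ gaps are lost, so the others contribute at least $g/672$ to (9).

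Fix a sensor $s$. The epochs that contain both $s$ and a remaining gap are nested. All of them lie on the chain of any remaining gap in the smallest one. Hence
$$\sum_{\substack{U\ni s:\ U\text{ is an epoch}\\ \text{of a remaining gap}}}\sqrt{\rho(U)}\le C_1. \tag{11}$$

**Step 5: layers.** Fix a gap $t$. Keep each sensor only in the last epoch of $t$ that contains it. Its level there is no higher than in any earlier epoch, so $\hat f(Z(t))$ is unchanged.

Consider an epoch of level $b$ whose next anchor has level $a$. By (∗), its sensors with $d_s\le B^b$ are admissible for the light layer $(a,b,b+1)$. There is at most one other sensor $s$. We put it in the heavy layer $(a,b,c)$ with $c=\min\{R,\,1+\lceil\log_Bd_s\rceil\}$.

Suppose a heavy layer $(a',b',c')$ of a later epoch holds $s'$. Then $s'\ne s$, and both lie in the earlier epoch's cell. By (∗), $d_{s'}\le B^b$, so $c'\le b+1$. Thus the intervals $(b,c-1]$ of heavy layers are disjoint, and their tops $c$ are distinct.

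The intervals $(a,b]$ of different epochs are also disjoint. So each level lies in at most five of the intervals $(a,c]$: two through $(a,b]$, one as the top of a light layer, and two through the parts $(b,c]$ of heavy layers. We can therefore colour the layers with five colours so that layers of one colour have disjoint intervals.

**Step 6: the total width.** For an epoch $U$ of $t$, of level $b$, let $W_U(t)$ be the total width of the layers of later epochs of $t$ whose tops are at most $b$. Define $\eta>0$ by $B^{12\eta}=1/\gamma$. We claim that, for $t$ uniform among all gaps of $U$,
$$\mathbb E\,B^{2\eta W_U(t)}\le2\rho(U)^{-1/2}. \tag{12}$$

Let $E$ be the number of epochs of $t$ after $U$. Call a cell $v$ *marked* if it contains a sensor with $d_s>|v|$. Let $M$ be the number of marked cells $v$ with $t\in v\subseteq U$. For a heavy layer $(a',b',c')$, the cells of $t$ at levels $b'+1,\dots,c'-2$ are marked. These ranges are disjoint by Step 5. Therefore $W_U(t)\le3E+M$.

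Follow the chain $U=U_0,U_1,\dots$ and stop when the density first exceeds $1/2$. This takes at least $E$ steps. By (8), $\gamma^{-i}\rho(U_i)^{-1/2}$ is a supermartingale up to that time. Since densities are at most $1$,
$$\mathbb E\,B^{12\eta E}=\mathbb E\,\gamma^{-E}\le\rho(U)^{-1/2}.$$

Inside any cell $v$, the cells marked by $s$ have total length at most $2\min\{d_s,|v|\}$. By (∗), all marked cells inside $v$ have total length at most $4|v|$. Apply this repeatedly to chains of $p$ nested marked cells. If $M$ is evaluated at a uniformly random *unit cell* of $U$, we get $\mathbb E\binom Mp\le4^p$, and so
$$\mathbb E(9/8)^M=\sum_p8^{-p}\,\mathbb E\binom Mp\le2.$$
Gaps occupy a $\rho(U)$ fraction of the unit cells. For a random gap, therefore, $\mathbb E(9/8)^M\le2/\rho(U)$. As $B^{4\eta}\le(9/8)^{1/2}$, it follows that $\mathbb EB^{4\eta M}\le(2/\rho(U))^{1/2}$. The Cauchy–Schwarz inequality now gives (12).

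**Step 7: the solution.** For each remaining gap $t$, form a random configuration as follows.

1. Choose one of the five colours uniformly.
2. Sample each layer of that colour independently with probability $\eta$.
3. Drop a sampled layer of epoch $U$ if the sampled layers below it have total width above $2\eta W_U(t)$.
4. Fill the uncovered levels with plain layers.

The layers of the chosen colour below a layer of $U$ are all counted in $W_U(t)$. By Markov's inequality, each layer survives with probability at least $\eta/10$.

Let $x_{\mathcal C}$ be the expected number of gaps that produce $\mathcal C$. The retention bound gives $\sum_{\mathcal C}x_{\mathcal C}\varphi(\mathcal C)\ge\eta g/6720$. Put $\alpha=\eta/13440$. The total weight is at most $g$ and $\varphi\le1$, so the configurations with $\varphi\ge\alpha$ have weight at least $\alpha g$.

By (3), a surviving layer $\ell$ of epoch $U$ has $1/N_\ell\le B^{2\eta W_U(t)}/|U|$. There are $\rho(U)|U|$ gaps in $U$. By (12), they put a total load of at most $2\sqrt{\rho(U)}$ on any sensor through this epoch. By (11), every sensor has load at most $L=2C_1$.

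Only sensors of the promised word are used, and their total cost is at most $2$. So the cost constraint holds too. Restrict to $\varphi\ge\alpha$ and scale the weight down to $\alpha g$. ∎

### Proof of Lemma 4.6

The dual of (5) has variables $y_s,y_0\ge0$ and objective $L\sum_sy_s+2Ly_0$. It requires each configuration's *price* $\sum_s(y_s+y_0\kappa_s)\,\mathrm{load}_{\mathcal C}(s)$ to be at least $1$.

Suppose the dual objective is at most $\alpha g/4$. Averaging over the solution of Lemma 4.5 shows that some configuration with $\varphi\ge\alpha$ has price at most $1/4$.

For a fixed shape, $\varphi$ is a monotonic submodular function of the chosen pairs (layer, sensor). Once inadmissible pairs are excluded, each pair occurs in two packing constraints: that of its layer, and the price bound. Applying (R3) to every shape finds a configuration with $\varphi\ge\alpha'$ and price at most $1/4$. This is a violated dual constraint.

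To evaluate $\varphi$, we use an average over polynomially many fixed samples of the levels. This average is submodular. By Hoeffding's inequality and a union bound, it is close to $\varphi$ on all configurations with high probability.

The ellipsoid method therefore produces polynomially many configurations whose constraints rule out a dual value of $\alpha g/4$ or less. By duality, (5) restricted to these configurations has value at least $\alpha g/4$. Solve it and scale down. ∎

### Proof of Lemma 4.7

**Pruning.** Deleting the configurations that extend $u$ loses less than $2^{h(u)}N_u$, and happens at most once for each $u$. At depth $h$ there are at most $4^h$ choices for the earlier layers, and at most $R$ choices for $a$. The number $N_u$ is a power of $B$ that is at most $B^b$, and $b\le R-h$. Its sum over all choices of $b$ and $N_u$ is at most $4B^{R-h}$. So the total loss is at most
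$$\sum_{h\ge0}2^h\cdot4^h\cdot R\cdot4B^{R-h}=8RB^R=O(\Lambda\log_2(2\Lambda)).$$
By (2), this is at most $\alpha g/8$ for large $C_0$. Weight at least $\alpha g/8$ remains, and every type still in use has $\nu_u\ge2^{h(u)}$.

**Counting.** A block of type $u$ has exactly $N_u$ gaps, so the word has at most $g$ gaps. By induction, a block of layer $(a,b,c)$ with $c<R$ has length at most $B^b+d(X)\le B^c$.

For a child $v$ of $u$ we have $\nu_u B^{b-a}x(v)/x(u)=\nu_v$. So a block of type $u$ contains $\nu_v/\nu_u$ blocks of each descendant type $v$ in expectation. Moreover, for every sensor $s$,
$$\sum_v\nu_v\Pr[\text{a block of type }v\text{ draws }s]=\sum_{\mathcal C}x_{\mathcal C}\,\mathrm{load}_{\mathcal C}(s)\le L.$$
This has three consequences.

- The expected cost is at most $2L$.
- Before the deletions in step 5, the expected number of copies of $s$ in the whole word is at most $L$.
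- The expected number of copies of $s$ within one block of type $u$ is at most $L/\nu_u\le L2^{-h(u)}$.

**What a gap sees.** Choose a root type with probability proportional to $x(u)$, then a root block of that type, and then a uniformly random gap in it. Since $\lfloor\nu_u\rfloor\ge\nu_u/2$, it suffices to show that this gap has expected value $\Omega(1)$.

Call the blocks containing the gap its *spine*. At each step the spine enters a uniformly random sub-block. Its sequence of types is distributed as that of a configuration drawn in proportion to $x$.

Regard the sub-blocks of a spine block as the leaves of a $B$-ary tree with levels $a,\dots,b$. For a sensor $s$ drawn by this block, let $j_s$ be the level of the lowest common ancestor of its sub-block and the gap's sub-block. These levels are independent and have law (4). Let $Z_p$ be the set of pairs $(s,B^{j_s})$ of the $p$-th spine block, and let $Z=\bigcup_pZ_p$.

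Couple the spine with a configuration drawn in proportion to $x$ that has the same types and is otherwise independent. Let $Y_p$ be the random set of pairs of its $p$-th layer, and let $Y=\bigcup_pY_p$. Given the $p$-th type and $Z_1,\dots,Z_{p-1}$, the sets $Y_p$ and $Z_p$ have the same law. Hence
$$\alpha'\le\mathbb E\hat f(Y)\le\mathbb E\hat f(Z)+\sum_p\mathbb E\hat f(Y_p\mid Z_{<p})=2\,\mathbb E\hat f(Z). \tag{13}$$

**What the gap keeps.** Order the pairs of $Z$ from the top layer down, with a fixed order of sensors within a layer. Consider a sensor $s$ drawn by the $p$-th spine block, with set $X$ and layer $(a,b,c)$. Let $w$ be the marginal value of its pair in this order. We examine three events.

1. *The other sensors $s'\in X$ with $j_{s'}\le j_s$ have total head length at most $4B^{j_s}$.* Condition on the spine's types and sets, and on $j_s$. In a heavy layer there are no other sensors. In a light layer the expected total is at most $2B^bB^{j_s-b}=2B^{j_s}$. So the event has probability at least $1/2$. Its indicator and $w$ are both nondecreasing functions of the other, independent levels. By Harris's inequality, restricting to this event keeps at least half of $\mathbb Ew$.

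2. *The sensor precedes the gap.* This is certain if $j_s=a$. Otherwise, reflecting the layer's tree preserves all levels and reverses the order. So the event has probability at least $1/2$, given the spine's types, sets and levels.

3. *This copy survives step 5.* It suffices that the copy is active, and that no active copy of $s$ is drawn by a block other than the first $p$ spine blocks. Condition on all spine types, and on the sets and positions in the first $p$ spine blocks. This does not change the law of the other roots, of the sub-blocks off the spine given their parents' types, or of the lower spine sets given their types. The expected number of competing copies is therefore at most $L+\sum_{u\text{ on the spine}}L2^{-h(u)}\le3L$. With probability at least $1/2$ none of them is active. So the copy survives with probability at least $1/(12L)$.

If all three events occur, the sensor's lag at the gap is at most $5B^{j_s}$. Indeed, the sub-blocks under the common ancestor have total length at most $B^{j_s}$. The sensors inserted among them add at most $4B^{j_s}$, and sensors of higher layers lie outside the block.

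By (6) and (13), the gap has expected value at least $\mathbb E\hat f(Z)/(48L)\ge\alpha'/(96L)$ under $\hat f^{\,5}=f^{160}$. ∎

### Proof of Proposition 4.3

Let $T_1=\lceil2C_0\log_2(4g)\rceil$ and $T_2=\lceil2C_0\log_2(4T_1)\rceil$. Lags are integers, so they are covered by the three ranges
$$[1,\ g/T_1],\qquad[\lceil g/T_1\rceil,\ g/T_2],\qquad[\lceil g/T_2\rceil,\ \infty).$$
By subadditivity, one range alone gives the promised word value at least $g/12$. We guess this range. Let $\lambda\le g$ be its left endpoint.

**Coarsening.** Keep every $\lambda$-th gap, starting at a random offset, and give each kept gap length $\lambda$. A lag $x\ge\lambda$ becomes at most $x+\lambda\le2x$. For some offset we obtain a word with at most $g'=\lceil g/\lambda\rceil$ long gaps. Its value under $f^2$, from pairs in the chosen range, is at least $g/(12\lambda)\ge g'/24$.

We next find a word with at most $g'$ long gaps, expected cost $O(1)$, and expected value $\Omega(g')$ under $f^{320}$.

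**The first two ranges.** Let $\Lambda'$ be the right endpoint of the range. The choice of $T_1$ and $T_2$ gives $\Lambda'\log_2(4\Lambda'/\lambda)\le g/(2C_0)$. Measure lengths in units of $\lambda$. We then have a short-lag instance for the function $f^2$, with parameters $g'$ and $\Lambda=2\Lambda'/\lambda$, and (2) holds. Apply Lemmas 4.5 to 4.7.

**The third range.** Here $g'\le T_2=O(\log\log(4k))$. Round each nonzero distance between consecutive long gaps up to a power of two, by inserting empty space directly after the earlier gap. This at most doubles every lag. Allow space $k$ before the first gap. The number of resulting gap patterns is at most $T_2(\log_2k+3)^{T_2}$, which is polynomial in $k$. We try them all.

For a fixed pattern, an element is a sensor together with an integer position for its head that avoids the gaps. The total value of the gaps under $f^4$ is a monotonic submodular function of the chosen elements. We require disjoint heads, at most one position per sensor, and cost at most $2$.

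For the right pattern, (R4) finds a solution of value $\Omega(g')$. List its letters by left endpoint, with zero-length heads first in case of ties. This gives a word whose lags are no larger.

**Returning to unit gaps.** In every case, cut each long gap into $\lambda$ unit gaps. Lags do not increase. We obtain at most $2g$ gaps and expected value $\Omega(g)$ under $f^{320}$. Lemma 4.4 turns this into expected value at least $\alpha_1g$ under $f$, for an absolute constant $\alpha_1>0$.

The value never exceeds $2g$, so it is at least $\alpha_1g/2$ with probability at least $\alpha_1/4$. For large $C$, the cost exceeds $C$ with probability at most $\alpha_1/8$. Allowing for the guess of the range, we may take $\alpha_0=\alpha_1/24$. No constant used here depends on $\theta$. ∎

### Proof of Theorem 4.1

Put $q=\lceil8C(C+2)/\alpha_0\rceil$ and $\theta=\alpha_0/(32Cq)$. We prove the theorem with $\beta=\theta/2$.

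**Guessing the optimum.** Assume $\mathrm{OPT}>0$. Let $v$ be the largest value of a single measurement in the worst slot of an optimal schedule. Then $v\le\mathrm{OPT}\le nv$. So polynomially many guesses include some $Q\in[\mathrm{OPT}/2,\mathrm{OPT}]$. Scale $Q$ to $1$ and truncate $F$ as in Section 4.2.

Let $D$ be a set of $m$ sensors with the longest heads. If $d(D)\ge k$, apply Lemma 4.2(a) to a word consisting of $D$.

Otherwise, let $O$ be an optimal placement, padded to size $m$, and guess $g=k-d(O)\ge1$. Note that $0\le d(D)-d(O)\le g$. By Lemma 4.2(b) and subadditivity, there is a word of length at most $k$ with $g$ gaps and value at least $g/4$ that uses only $O\cap D$ or only $O\setminus D$.

**Encoding the budget.** In the first case, take $V'=D$, zero costs, and $r=m$. Every $Y\subseteq V'$ is contained in $A=D$, and $d(A)\ge k-g$.

In the second case, guess $r=|O\setminus D|$ and let $d^*=\min_{s\in D}d_s$. Take $V'=V\setminus D$ with
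$$\kappa_s=\frac1r+\frac{d^*-d_s}{g}.$$
We have
$$\sum_{s\in D\setminus O}(d_s-d^*)+\sum_{s\in O\setminus D}(d^*-d_s)=d(D)-d(O)\le g,$$
and all terms are nonnegative. So $O\setminus D$ has cost at most $2$. Also, the $r$ shortest heads in $D$ exceed $d^*$ by at most $g$ in total. Given $Y\subseteq V'$ with $|Y|\le r$ and cost at most $C$, we form $A$ by substituting $Y$ for the $|Y|$ sensors of $D$ with the shortest heads.

In both cases, every $Y\subseteq V'$ with $|Y|\le r$ and cost at most $C$ extends to a set $A$ of $m$ sensors with
$$d(A)\ge k-(C+2)g. \tag{14}$$

**Finding gaps.** Apply Proposition 4.3, and suppose it succeeds. Its word has at most $Cr$ sensors. Split them into $C$ parts of size at most $r$, and keep the best part $Y$. By subadditivity, the word still has value at least $\alpha_0g/C$. It has at most $2g$ gaps, so at least $\alpha_0g/(2C)$ of them have value at least $\alpha_0/(4C)$. Delete the other gaps.

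**Multiplying gaps.** Make $q$ copies of this word, and let each sensor remain in one copy, chosen independently and uniformly.

Fix a gap and a copy. By (6), the gap's value in this copy is at least a sum of independent terms in $[0,\theta]$, with mean $\mu\ge\alpha_0/(4Cq)=8\theta$. The variance is at most $\theta\mu$. By Chebyshev's inequality, the value is at least $\mu/2\ge\theta$ with probability at least $1/2$.

So with probability at least $1/3$, a quarter of all the gaps in the $q$ copies have value at least $\theta$. That is at least $q\alpha_0g/(8C)\ge(C+2)g$ gaps.

Concatenate the copies, delete the other gaps, and append the sensors of $A\setminus Y$. By (14), the word has length at least $k$. Lemma 4.2(a) gives a schedule of quality at least $\theta Q\ge\theta\cdot\mathrm{OPT}/2$ in the original scale.

For the correct guesses, the procedure succeeds with constant probability. We repeat it for all guesses and return the best feasible schedule found. ∎

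### Proof of Theorem 4.8

We reduce from 3-PARTITION, which is strongly NP-hard (Garey and Johnson, 1979). The input consists of integers $x_1,\dots,x_{3q}\in(T/4,T/2)$ with sum $qT$. The question is whether they can be split into $q$ groups of sum $T$. Let $k=q(T+1)$. In both parts, *short* sensor $i$ is worth $1$ at ages $0,\dots,x_i-1$ and nothing later.

(a) Add $q$ *long* sensors, each worth $2$ at age $0$, worth $1$ at ages $1,\dots,T$, and worth nothing later. Values add over sensors. The total over all slots is at most $q(T+2)+qT=2k$. So quality $2$ requires all sensors to be used and every slot to have value exactly $2$.

In that case no other sensor contributes to the wake-up slot of a long sensor. Hence the spans of the long sensors are disjoint, and they tile the period. The short sensors must then tile the $q$ stretches of length $T$ between the long sensors' wake-ups. Such a tiling exists exactly when the instance has a solution, and it gives quality $2$. Otherwise $\mathrm{OPT}\le1$, since values are integers.

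(b) Instead, add one sensor that is worth $1$ exactly at the ages divisible by $T+1$. Let $F(S)=1$ if $S$ contains a measurement worth $1$, and $F(S)=0$ otherwise. This function is monotonic and submodular. The sensors serve $q+qT=k$ slots, counted with multiplicity. So $\mathrm{OPT}>0$ exactly when the short sensors tile the $q$ stretches of length $T$ left by the added sensor. ∎
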